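# On the cost of short-term stability for schedulers of structured parallel computations

Claude

*Autonomous unpublished manuscript*

## Abstract

Rito and Paulino call a scheduler *algorithm short-term stable* if the work waiting at overloaded processors is expected to shrink in every round in which enough processors are idle. Work Stealing fails this criterion, whereas their Work Stealing and Spreading algorithm meets it once the ratio of idle processors reaches $0.7375$. This leaves open how far the threshold can be lowered, and at what cost.

In this paper, we determine that cost for online schedulers on $P$ synchronous processors with read, write and Compare-And-Swap instructions, when stability is required in every state that can occur. We consider *regular* schedulers: a processor that has work is never idle, and only processors with no waiting work receive nodes, at most $L$ each in a round of $L$ steps. For threshold $\varepsilon$ and $m=\min(P,1/\varepsilon)$, the shortest possible rounds have length $\Theta(\log\log m)$. If a recipient must also have no other work, as in both algorithms above, the answer is $\Theta(\log m/\log\log m)$. Thus, for large $P$, the best thresholds are $2^{-2^{\Theta(L)}}$ and $L^{-\Theta(L)}$, respectively, and no regular scheduler whose round length is independent of $P$ is stable at all idle ratios.

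## 1 Introduction

An online scheduler discovers a computation while executing it, and has only a few steps to react to each change in load. Work Stealing (WS) reacts by letting idle processors take work from random victims, which gives asymptotically optimal expected execution time [BL99, ABP01]. Even so, work can pile up at a few processors while the others are idle.

To measure this effect, Rito and Paulino [RP18] divide an execution into rounds of $L$ steps, in each of which a processor executes at most one node. They ask that the work waiting at overloaded processors decrease in expectation whenever the ratio of idle processors lies in a given interval. They prove that WS has this property for no interval, and that their Work Stealing and Spreading algorithm (WSS) has it for $[0.7375;1[$.

Both results concern particular algorithms. The framework admits far more elaborate ones, which could use shared memory to broadcast, to count approximately, or to prepare assignments many rounds in advance. Could one of them be stable on all of $]0;1[$, with rounds of constant length?

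We answer this for *regular* schedulers, in which processors with work are never idle, overloaded processors receive no nodes, and the others receive at most $L$ per round. A regular scheduler is *frugal* if the recipient of a node has no other work. Both WS and WSS are frugal. Some restriction is necessary, since otherwise the criterion can be met by passing nodes back and forth (Remark 2.3).

Let $m=\min(P,1/\varepsilon)$. In the machine model of Section 2, our contributions are:

- A proof that every regular scheduler that is stable on $[\varepsilon;1[$ has rounds of length $\Omega(\log\log m)$ (Section 3.2). For regular schedulers, the answer to the question above is therefore no.
- A bound of $\Omega(\log m/\log\log m)$ for frugal schedulers (Section 3.3). It rests on an average-case lower bound for parallel machines whose strength does not decay with the number of processors.
- A regular scheduler and a frugal scheduler that match these bounds for all $P$ and $\varepsilon$ (Section 4).

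The lower bounds allow randomization, unlimited local computation and unlimited memory. The matching schedulers are theoretical: they show that the bounds are tight, and we make no claim about their total execution time or communication.

## 2 A setting to measure the cost of stability

We use the framework of [RP18]. A computation is a dag with one root, one sink and out-degree at most two. It is run by $P\ge2$ synchronous processors that share a memory. In one step, a processor does one of the following:

- a local operation, which may be a random choice from a finite set;
- a read, a write or a Compare-And-Swap (CAS) on one cell;
- the execution of a ready node, which returns the nodes it enables.

Schedulers are *online*: executing nodes is their only source of information about the dag. Reads and comparisons see the contents of a cell at the start of the step. Among the writes to a cell and the CAS instructions whose comparison holds, one takes effect, chosen uniformly at random. A scheduler may depend on $P$ and $\varepsilon$, and may use precomputed tables. The lower bounds allow arbitrary local operations and cells of unbounded size, while the upper bounds use ordinary word operations.

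Every ready node is *attached* to one processor, and is *migrated* when that processor changes. In a *round* of $L$ steps, no node is migrated twice. Each processor executes at most one node, which must have been attached to it when the round began.

A processor is *idle* in a round if it executes no node, and *busy* otherwise. It is *self-stable* if it executes all the nodes it had at the start of the round. We write $I$, $S$ and $U$ for the sets of idle, self-stable and non-self-stable processors. The *load* $r(p)$ is the number of nodes attached to $p$ at the start of the round, and $w(p)$ counts those among them that $p$ does not execute in the round. A prime refers to the next round.

**Definition 2.1** ([RP18, Definition 2.11], for the interval $[\varepsilon;1[$). Let $0<\varepsilon<1$. A scheduler is *$\varepsilon$-stable* if, for every computation and every round with $\varepsilon P\le|I|<P$, we have $r'(p)\le L+1$ for all $p\in S$ and, if $U\neq\emptyset$,
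$$\mathrm E\Big[\sum_{p\in U}w'(p)\Big]<\sum_{p\in U}w(p).$$

The expectation is conditional on the state at the start of the round, and the requirement applies to every state that occurs with positive probability. We have made the exception $U=\emptyset$ explicit, since the inequality would otherwise read $0<0$. Stability on all of $]0;1[$ is the case $\varepsilon=1/P$. Throughout, $m=\min(P,1/\varepsilon)$, asymptotic bounds are for $m\ge16$, and hidden constants are absolute.

### 2.1 Regular and frugal schedulers

**Definition 2.2.** A scheduler is *regular* if, in every round:

1. each processor with positive load executes a node, and the nodes it enables become attached to it; and
2. nodes are migrated only to self-stable processors, at most $L$ to each.

It is *frugal* if, in addition, each processor to which a node is migrated starts the next round with load one.

The first half of condition 2 is the hypothesis of [RP18, Corollary 2.14], on which the analysis of WSS is built. The second half holds whenever accepting a node takes a step. WS and WSS are frugal because they migrate nodes only to idle processors, one to each.

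For a regular scheduler, $p$ is idle iff $r(p)=0$, it is self-stable iff $r(p)\le1$, and $w(p)=\max(r(p)-1,0)$. Let $c(p)\in\{0,1,2\}$ be the number of nodes that $p$ enables, and let $\mathrm{in}(p)$ and $\mathrm{out}(p)$ count the migrations to and from $p$. Then $r'(p)=\mathrm{in}(p)$ for idle $p$, and for busy $p$,
$$r'(p)=r(p)-1+c(p)+\mathrm{in}(p)-\mathrm{out}(p).\tag{2.1}$$

**Remark 2.3.** If non-self-stable processors may receive nodes, and $P\geq3$, constant-length rounds suffice for every $\varepsilon$. Use only three processors $a,b_0,b_1$, and give each one ready node, as far as there are nodes. If $w$ nodes remain at round $t$, attach $\min(w,4)$ of them to $b_{t\bmod2}$ and the rest to $a$. This takes $O(1)$ migrations per round, and a self-stable processor starts the next round with load at most five.

At most $w+3$ nodes remain in the next round. If $w\ge1$, at most $w-1$ of them are at $a$, and none is at $b_{t\bmod 2}$. The scheduler is therefore stable, although it accumulates almost all its work at one processor.

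## 3 A method to bound the length of rounds

Both lower bounds have two parts. First, we use the stability of the scheduler to steer it into a state of our choice. Then we view the next few rounds as a short parallel program, whose input says how many nodes each processor enables.

### 3.1 The methodology

In a *play*, an adversary chooses in each round the numbers $c(p)$ and the outcomes of all random choices. A play unfolds a binary tree, whose nodes we name by their paths from the root.

**Definition 3.1.** A state at the start of a round is *reachable* if it has a ready node and results from a finite play.

Given a reachable state, give every ready node one child, or give every ready node two children, and join all leaves of the tree to a new sink. The sink is not enabled during the play, so the state occurs with positive probability on this fixed dag. Hence we may apply Definition 2.1 to any reachable state, both with $c\equiv1$ and with $c\equiv2$.

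**Lemma 3.2.** *Consider a reachable state of a regular $\varepsilon$-stable scheduler, with $|I|\ge\varepsilon P$ and $U\ne\emptyset$. Then $|U|<L|S|$. If the scheduler is frugal, then $|U|<|I|$.*

*Proof.* Take $c\equiv2$. By (2.1), $w'(p)\ge w(p)+1-\mathrm{out}(p)$ for $p\in U$. Stability thus requires an outcome in which more than $|U|$ nodes leave $U$. The processors of $S$ receive at most $L|S|$ nodes, which proves the first claim.

The number of nodes leaving $U$ equals $\sum_{p\in S}(\mathrm{in}(p)-\mathrm{out}(p))$. For a frugal scheduler, an idle processor contributes at most one to this sum. A busy processor of $S$ has $r'(p)=2+\mathrm{in}(p)-\mathrm{out}(p)$, and either $\mathrm{in}(p)=0$ or $r'(p)=1$. It therefore contributes at most zero. ∎

A *priority PRAM* has $P$ deterministic processors and any number of cells with fixed initial contents. Each processor starts with at most one input bit. In one step it reads a cell, changes its state arbitrarily, and may write to a cell. The lowest-numbered writer to a cell wins. At the end, each processor outputs a bit.

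**Lemma 3.3.** *Fix a reachable state of a regular scheduler. Suppose that, in each of the next $j$ rounds, $c(p)$ is either fixed or determined by a bit $x_p$. There are a rule for the random choices and a priority PRAM with $2(j+1)L$ steps such that, whenever these rounds leave a ready node, $p$ outputs $1$ iff it is idle in the resulting state.*

*Proof.* Let every random choice take its first possible value, and let the lowest-numbered processor win every conflict. Two PRAM steps simulate one step of the scheduler. In the first, a processor reads the cell it addresses and, if eligible to modify it, writes the new value together with its own number. In the second, it reads the cell to learn whether it won. The execution of a node is simulated locally from $x_p$.

Simulate the $j$ rounds, and then one more with $c\equiv1$. A processor outputs $1$ if it executes no node in this last round. ∎

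We need two properties of such machines, both proved in Appendix A. The first is a version of the deterministic restriction method of Chaudhuri and Radhakrishnan [Cha93, CR96].

**Lemma 3.4.** *For any priority PRAM with $T$ steps and any integer $s\ge2$, one can fix at most $TP/s$ input bits so that each output depends on at most $s^{10^T}$ of the remaining bits.*

The second says that if the number of ones in the output always covers the imbalance of the input, then it is large on average, even though a random input is nearly balanced. Let $y(x)$ be the number of zeros of $x$ minus its number of ones.

**Lemma 3.5 (Imbalance Lemma).** *Consider a priority PRAM with $T\ge1$ steps and $n\ge P/4$ input bits. Let $F(x)$ be the number of processors that output $1$, and suppose that $F(x)\ge y(x)-\Delta$ for all $x$. Then, for uniformly random $x$,*
$$\mathrm E[F(x)]\ge\frac{\gamma_TP-\Delta}{e},\qquad\text{where}\quad\gamma_T=\frac1{128T^2(4608T^2)^T}.$$

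What matters is that $\gamma_T$ does not depend on $P$.

### 3.2 The limitation of regular schedulers

We first reach a state in which almost no processor is allowed to receive work, although almost all are two rounds away from running out of it.

**Lemma 3.6.** *If $(L+1)^L\varepsilon<1$, every regular $\varepsilon$-stable scheduler has a reachable state in which all loads are at most $L+2$, and all but at most $(L+1)^L\varepsilon P$ of them equal $2$.*

*Proof.* Let $b=L+2$. Among the reachable states with all loads at most $b$, call a state *full* if it has the largest number of ready nodes.

In a full state, every load is $0$ or $b$. Otherwise, let one busy processor of load below $b$ enable two nodes, and let all other busy processors enable one. This adds a ready node. By regularity no load exceeds $b$, which is a contradiction.

A full state also has $|I|<\varepsilon P$. Otherwise, stability with $c\equiv1$ gives an outcome in which a node is migrated. Its recipient was idle, and so ends with a load between $1$ and $L$. But the resulting state is again full, contradicting the previous paragraph.

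From a full state, play $L$ rounds with $c\equiv0$. No load ever exceeds $b$. We claim that after $j\le L$ rounds, all loads equal $b-j$ outside a set $B_j$ of at most $(L+1)^j\varepsilon P$ processors. For $j=0$, take the idle processors. In the following round, every self-stable processor lies in $B_j$, so at most $L|B_j|$ processors lose a node by migration. Adding them to $B_j$ gives $B_{j+1}$. Since $|B_L|<P$, a ready node remains. ∎

**Theorem 3.7.** *Every regular $\varepsilon$-stable scheduler has $L=\Omega(\log\log m)$.*

*Proof.* Set
$$\eta=\frac1{3(L+1)^2},\qquad N=\lfloor\eta P\rfloor,\qquad T=6L,\qquad s=\lceil2T/\eta\rceil,\qquad k=s^{10^T}.$$
Since $4k/\eta=2^{2^{O(L)}}$, it suffices to derive a contradiction from $m>4k/\eta$. Under this assumption, and because $k\ge(L+1)^{L+1}$, we have
$$TP/s\le N,\qquad(L+1)^{L+1}\varepsilon P<N,\qquad\lfloor N/k\rfloor\ge\frac{\eta P}{4k}>\varepsilon P.$$

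Start from the state of Lemma 3.6, and let $B$ be the set of processors whose load is not $2$. Choose a set $Y\supseteq B$ of $N$ processors. Give each $p\notin Y$ a bit $x_p$, and play two rounds with $c(p)=x_p$ outside $Y$ and $c(p)=1$ in $Y$.

Call a processor *disturbed* if it is in $B$ or loses a node by migration in the first round. At most $(L+1)|B|<N$ processors are disturbed. Every undisturbed processor is busy in both rounds. As $Y$ contains one, the final state is reachable for every $x$. We need two facts about this state.

(a) *If $x$ has at most $2N$ zeros, then $|I|<\varepsilon P$.* After the first round, at most $3N$ loads differ from $2$. At most $3LN$ further processors lose a node in the second round. Hence $|S|\le3(L+1)N\le P/(L+1)$ in the final state. So $U\ne\emptyset$ and $|U|\ge L|S|$, and the claim follows from Lemma 3.2.

(b) *If $x$ has at most $N$ ones, then $|I|\ge N$.* Initially there are at most $2P+L|B|\le2P+N$ ready nodes. At least $P-3N$ undisturbed processors execute two nodes that enable nothing, and no execution increases the total. At most $7N$ nodes remain, so $|I|\ge P-7N\ge N$.

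Now apply Lemma 3.4 to the PRAM of Lemma 3.3. It fixes at most $N$ bits, after which the idleness of each processor depends on at most $k$ free bits. If all free bits are $0$, then by (b) at least $N$ processors are idle. Choose $\lfloor N/k\rfloor$ of them. Keep at $0$ the free bits on which they depend, and set all other free bits to $1$.

The chosen processors remain idle, and there are more than $\varepsilon P$ of them. Yet the input has at most $2N$ zeros, which contradicts (a). ∎

### 3.3 The limitation of frugal schedulers

A frugal scheduler has less room for error. If all loads are at most two, Lemma 3.2 forces it to occupy almost every processor as soon as there are $P$ ready nodes.

**Theorem 3.8.** *Every frugal $\varepsilon$-stable scheduler has $L=\Omega(\log m/\log\log m)$.*

*Proof.* We may assume $m\ge1000$. Let $\delta=m^{-1/3}$. Then $\varepsilon\le\delta\le1/10$ and $P\ge\delta^{-3}$, and the scheduler is $\delta$-stable. Let $n=\lceil P/4\rceil$, and let $f$ be the least integer with $\Delta:=2f+n-P\ge\delta P$. Then $f\ge1$, $\Delta\le2\delta P$ and $n+f\le3P/4$.

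We first reach a state in which $n+f$ processors have load one and the others are idle. Suppose this has been done with $j<n+f$ processors. Let one enable two nodes and the others one, and then play $c\equiv1$ for as long as $U\ne\emptyset$.

In these rounds $|I|\ge P/4$, so we can always choose an outcome that decreases $\sum_{p\in U}w(p)$. By frugality, self-stable processors remain self-stable. The total number of waiting nodes therefore falls to zero, leaving $j+1$ processors with load one.

From the state so obtained, play one round in which $f$ busy processors enable two nodes, while the other $n$ have $c(p)=2x_p$. This leaves $P+\Delta-y(x)\geq 2f$ ready nodes. By frugality every load is at most two, so in the new state
$$|U|-|I|=\Delta-y(x).$$
In particular, $|I|\ge y(x)-\Delta$. Lemmas 3.3 and 3.5, with $T=4L$, give
$$\mathrm E|I|\ge(\gamma_T-2\delta)P/e$$
for uniformly random $x$.

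On the other hand, if $y(x)\le\delta P$ then $|U|\ge|I|$, and Lemma 3.2 forces $|I|<\delta P$. By Chebyshev's inequality, $y(x)>\delta P$ has probability at most $n/(\delta P)^2\le\delta$. Hence $\mathrm E|I|\le2\delta P$.

Comparing the two bounds gives $\gamma_T\le8\delta$. Thus $m\le(8/\gamma_T)^3=2^{O(L\log(L+1))}$. ∎

## 4 Two Spreading and Matching algorithms

We now show that both bounds are tight. As in WS, each processor has an assigned node, which it executes next, and a deque holding its other nodes. The deque is an array with two indices. A processor is *hungry* if it has no assigned node, in which case its deque is empty. The rounds of both algorithms have three phases.

**Phase I (execution).** Each processor with an assigned node executes it. If this enables nodes, it assigns one and pushes the other, if any, onto the bottom of its deque. Otherwise, it assigns the bottom node of its deque, if there is one.

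**Phase II (spreading).** Some self-stable processors open *slots*, each able to hold one node. The address of each slot is written to an independent, uniformly random cell of a shared table with $M$ cells.

Each processor of $U$ then makes one attempt per node in its deque, up to two attempts. An attempt chooses an independent, uniformly random cell of the table and tries to remove an address from it by CAS. On success, the processor moves its top node to that slot. Finally, the owners of the slots collect the nodes, assigning one if they are hungry and pushing the rest.

**Phase III (matching).** Some hungry processors are given one node each, taken from the tops of deques, and assign it.

Only references to nodes are passed around within a round. A node becomes attached to its final holder in the last step, so it is migrated at most once. Phases are padded to fixed lengths, and each processor clears the scratch cells it wrote at the end of the round, which costs a constant factor.

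**Lemma 4.1.** *If at least $4M$ slots are opened and $2|U|\le M/10$, then $\mathrm E[w'(p)]\le w(p)-1/2$ for every $p\in U$.*

*Proof.* An attempt can fail only if its cell received no address or is chosen by another attempt. These events have probabilities at most $e^{-4}$ and $1/10$, so each attempt succeeds with probability at least $3/4$.

Phase I changes the size of $p$'s deque from $w(p)\geq1$ to $w(p)-1+c(p)$. So $p$ makes at least $c(p)$ attempts, and it receives no nodes. Therefore
$$\mathrm E[w'(p)]\le w(p)-1+c(p)-\tfrac34c(p)\le w(p)-\tfrac12.\qquad∎$$

The purpose of Phase III is to ensure that Lemma 4.1 applies in the next round whenever many processors are idle. The following two implementations are given in Appendix B. Their guarantees hold with certainty.

**Lemma 4.2.** *Phase III can be performed in $O(\log\log m)$ steps so that, if fewer than $P/32$ deques are empty when it starts, fewer than $\varepsilon P$ processors remain hungry.*

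**Lemma 4.3.** *Let $K=\lceil200/\varepsilon\rceil$. Phase III can be performed in $O(\log m/\log\log m)$ steps so that, afterwards, fewer than $\varepsilon P$ processors are hungry or at most $2P/K$ deques are non-empty. If $P<1024K^5$, then afterwards no processor is hungry or all deques are empty.*

**Theorem 4.4.** *For all $P$ and $\varepsilon$, there are a regular $\varepsilon$-stable scheduler with $L=O(\log\log m)$ and a frugal $\varepsilon$-stable scheduler with $L=O(\log m/\log\log m)$. In both, $|I|\ge\varepsilon P$ implies $\mathrm E[w'(p)]\le w(p)-1/2$ for every $p\in U$.*

*Proof.* For the first scheduler, use Lemma 4.2, take $M=20P$, and let each self-stable processor open $2560$ slots. Hungry processors are self-stable, and each processor receives $O(1)$ nodes. With $L$ at least a suitable constant, the scheduler is regular and $r'(p)\le L+1$ on $S$.

In the first round $U=\emptyset$. If a later round has $|I|\ge\varepsilon P$, at least $P/32$ deques were empty when the preceding Phase III started. Their owners are now self-stable. So at least $80P=4M$ slots are opened, and $2|U|\le M/10$. Lemma 4.1 applies.

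For the second scheduler, use Lemma 4.3. If $P<1024K^5$, omit Phase II, since no round has both $I$ and $U$ non-empty. Otherwise, take $M=\lfloor\varepsilon P/4\rfloor\ge\varepsilon P/5$ and let each idle processor open one slot. In either case, only hungry processors receive nodes, one each. The scheduler is thus frugal, and $r'(p)\le2$ on $S$.

When Phase II is present and $|I|\ge\varepsilon P$, at least $4M$ slots are opened. Lemma 4.3 gives $2|U|\le4P/K\le\varepsilon P/50\le M/10$, and Lemma 4.1 applies again. ∎

Theorems 3.7, 3.8 and 4.4 together give the following.

**Corollary 4.5.** *In the model of Section 2, the optimal bounds are as follows. In the last row, $L$ is at least an absolute constant, and $P$ is sufficiently large in terms of $L$.*

| | Regular schedulers | Frugal schedulers |
|---|---|---|
| Round length for stability on $[\varepsilon;1[$ | $\Theta(\log\log m)$ | $\Theta(\log m/\log\log m)$ |
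| Round length for stability on $]0;1[$ | $\Theta(\log\log P)$ | $\Theta(\log P/\log\log P)$ |
| Best threshold with rounds of length $L$ | $2^{-2^{\Theta(L)}}$ | $L^{-\Theta(L)}$ |

## 5 Related work

The framework and the criterion are due to Rito and Paulino [RP18]. Their negative result concerns WS alone, and we know of no earlier lower bound on the round length that the criterion requires. The classical analyses of WS bound the cost of a complete execution [BL99, ABP01]. Berenbrink *et al.* prove long-term stability of work stealing for independent tasks that are generated at random [BFG03].

The closest techniques come from the study of concurrent-write PRAMs. Chaudhuri showed that deterministic linear approximate compaction with $O(n)$ processors takes $\Omega(\log\log n)$ time [Cha93], and Lemma 3.4 follows his method (see also [CR96]). Randomized load balancing is much faster, taking $\Theta(\log^*n)$ time [GMV91, Mac97]. Theorem 3.7 covers randomized schedulers because stability is required in every state that can occur. A scheduler also differs from a compaction algorithm in that it controls the placement of its own load, which is why Lemma 3.6 is needed.

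Beame and Håstad used Håstad's switching lemma [Hås86] to prove that parity takes $\Omega(\log n/\log\log n)$ time with polynomially many processors [BH89]. Their restrictions keep only an inverse-logarithmic fraction of the bits free at each step. Applied here, they would give a threshold that vanishes as $P$ grows. Lemma 3.5 avoids this loss by letting the switching lemma fail at a few cells, and fixing the bits responsible. Impagliazzo *et al.* obtained size-independent restrictions in a similar spirit for linear-size circuits [IMP12]. The proof of the switching lemma in Appendix A is Razborov's encoding argument (see [Bea94]).

Our algorithms use the exact prefix sums of Cole and Vishkin [CV89], the approximate prefix sums of Goldberg and Zwick [GZ95], Willard's predecessor search [Wil83], and the Ramanujan graphs of Marcus *et al.* [MSS15]. Balancing load along an expander is a classical idea, used for example in [CV88].

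## 6 Conclusion

Among regular schedulers, the threshold $0.7375$ can be replaced by any positive constant, but it cannot be removed while the round length stays independent of $P$. We determined the round length that each threshold requires, up to constant factors. It depends sharply on one design decision: letting a processor accept a constant number of extra nodes shortens the rounds almost exponentially.

It remains open what the trade-off becomes if stability is only required with high probability. We have also not addressed the question, raised in [RP18], of finding a stable scheduler that is practical.

## References

[ABP01] N. S. Arora, R. D. Blumofe, and C. G. Plaxton. Thread scheduling for multiprogrammed multiprocessors. *Theory Comput. Syst.*, 34(2), 2001.

[Bea94] P. Beame. A switching lemma primer. Technical report, University of Washington, 1994.

[BFG03] P. Berenbrink, T. Friedetzky, and L. A. Goldberg. The natural work-stealing algorithm is stable. *SIAM J. Comput.*, 32(5), 2003.

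[BH89] P. Beame and J. Håstad. Optimal bounds for decision problems on the CRCW PRAM. *J. ACM*, 36(3), 1989.

[BL99] R. D. Blumofe and C. E. Leiserson. Scheduling multithreaded computations by work stealing. *J. ACM*, 46(5), 1999.

[Cha93] S. Chaudhuri. A lower bound for linear approximate compaction. Report MPI-I-93-146, Max-Planck-Institut für Informatik, 1993.

[CR96] S. Chaudhuri and J. Radhakrishnan. Deterministic restrictions in circuit complexity. In *STOC*, 1996.

[CV88] R. Cole and U. Vishkin. Approximate parallel scheduling, Part I. *SIAM J. Comput.*, 17(1), 1988.

[CV89] R. Cole and U. Vishkin. Faster optimal parallel prefix sums and list ranking. *Inf. Comput.*, 81(3), 1989.

[GMV91] J. Gil, Y. Matias, and U. Vishkin. Towards a theory of nearly constant time parallel algorithms. In *FOCS*, 1991.

[GZ95] T. Goldberg and U. Zwick. Optimal deterministic approximate parallel prefix sums and their applications. In *ISTCS*, 1995.

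[Hås86] J. Håstad. Almost optimal lower bounds for small depth circuits. In *STOC*, 1986.

[IMP12] R. Impagliazzo, W. Matthews, and R. Paturi. A satisfiability algorithm for AC⁰. In *SODA*, 2012.

[Mac97] P. D. MacKenzie. The random adversary: a lower-bound technique for randomized parallel algorithms. *SIAM J. Comput.*, 26(6), 1997.

[MSS15] A. W. Marcus, D. A. Spielman, and N. Srivastava. Interlacing families IV: bipartite Ramanujan graphs of all sizes. In *FOCS*, 2015. arXiv:1505.08010.

[RP18] G. Rito and H. Paulino. On the analysis of scheduling algorithms for structured parallel computations. arXiv:1810.10632, 2018.

[Wil83] D. E. Willard. Log-logarithmic worst-case range queries are possible in space Θ(N). *Inf. Process. Lett.*, 17(2), 1983.

## A Full proofs for Section 3

### A.1 Proof of Lemma 3.4

Call a function of the free bits *$\sigma$-simple* if it takes at most $\sigma$ values and depends on at most $\sigma$ bits. Initially, all processor states and cell contents are $s$-simple. Suppose they are $\sigma$-simple before a step, with $\sigma\ge s$. It suffices to make them $\sigma^{10}$-simple after the step by fixing at most $P/\sigma$ bits.

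After the read, a state takes at most $\sigma^2$ values and depends on at most $\sigma+\sigma^2\le2\sigma^2$ bits. So each processor can write to at most $\sigma^2$ different cells. Call a cell *crowded* if more than $2\sigma^5$ processors can write to it. There are at most $P/(2\sigma^3)$ crowded cells.

Treat them one by one. If some processor can still write to the cell, take the lowest-numbered one, and fix the bits on which its state depends so that it does. The cell's new content is then constant. If no processor can, the content is unchanged. In total, this fixes at most $P/\sigma$ bits.

Every other cell takes at most $\sigma+2\sigma^7$ values and depends on at most $\sigma+4\sigma^7$ bits. Both numbers are at most $\sigma^{10}$. ∎

### A.2 Proof of Lemma 3.5 (Imbalance Lemma)

A *decision list of width $k$* is a sequence of labelled terms, each a conjunction of at most $k$ literals, such that every input satisfies some term. Its value is the label of the first satisfied term.

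Under a restriction, its *canonical decision tree* is defined as follows. Take the first term that is not falsified. If it has no free variables, output its label. Otherwise, query all of them and repeat.

A *$q$-restriction* independently leaves each variable free with probability $q$, and otherwise gives it a uniformly random value.

**Claim A.1 (switching lemma).** *If $q\le1/9$, the canonical tree under a $q$-restriction has depth at least $s$ with probability at most $(9qk)^s$.*

*Proof.* Let $\rho$ be a restriction for which this happens, and take the first $s$ queries of a longest path. They form blocks $V_1,\dots,V_j$, coming from terms $C_1,\dots,C_j$. Extend $\rho$ to $\rho^*$ by setting each $V_i$ in agreement with $C_i$. For each of the $s$ variables, record its position in its term, whether it ends its block, and its value on the path. There are at most $(4k)^s$ records.

The record and $\rho^*$ determine $\rho$. Indeed, $C_1$ is the first term not falsified by $\rho^*$, and the record identifies $V_1$. Once $V_1$ is reset to its values on the path, $C_2$ is the first term not falsified, and so on.

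Since $\Pr[\rho]=(2q/(1-q))^s\Pr[\rho^*]$, the total probability is at most $(8qk/(1-q))^s\le(9qk)^s$. ∎

Let $\ell=16T^2$ and $q=1/(288\ell)$. We build a random restriction in $T$ stages. After stage $t$, every state and every cell content at time $t$ will be computed by a decision tree of depth at most $\ell$. This holds for $t=0$.

Consider the next step. After the read, each state has a tree of depth at most $2\ell$, so at most $P4^\ell$ cells can be written. The new content of such a cell is a decision list of width $2\ell$. To form it, list the paths on which a processor writes to the cell, in order of processor number, followed by the paths of the cell's old tree. Each new state is also a decision list of width $2\ell$. This gives at most $2P4^\ell$ lists.

Apply a $q$-restriction to the free bits. Then, for each list whose canonical tree has depth greater than $\ell$, fix all variables of that tree to fresh, uniformly random values. Now all trees have depth at most $\ell$.

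A tree of depth $s$ has fewer than $2^s$ variables. By Claim A.1, the expected number of these additional fixed bits is at most
$$2P4^\ell\sum_{s>\ell}2^s16^{-s}=\tfrac27P2^{-\ell}.$$
If $\nu_t$ is the expected number of free bits after stage $t$, then $\nu_t\ge q\nu_{t-1}-\frac27P2^{-\ell}$. Moreover, $2^{16T}\ge4\cdot4608T^2$ for $T\ge1$, so $2^{-\ell}\le q^T/4$. Therefore
$$\nu_T\ge\frac{q^TP}4-\frac{P2^{-\ell}}2\ge\frac{q^TP}8=\ell\gamma_TP.$$

Complete the final restriction in two ways. Obtain $z$ by filling the free bits uniformly. Obtain $\tilde z$ by setting each, independently, to $0$ with probability $(1+1/\ell)/2$. Every fixed bit received a fresh uniform value, so $z$ is uniform on $\{0,1\}^n$. Consequently,
$$\mathrm E[y(\tilde z)]=\mathrm E[y(z)]+\nu_T/\ell\ge\gamma_TP.$$

Given the restriction, a leaf of depth at most $\ell$ is at most $(1+1/\ell)^\ell\le e$ times as likely under $\tilde z$ as under $z$. Summing over all processors and over their leaves with output $1$, we conclude that
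$$e\,\mathrm E[F(z)]\ge\mathrm E[F(\tilde z)]\ge\mathrm E[y(\tilde z)]-\Delta\ge\gamma_TP-\Delta.\qquad∎$$

## B Full proofs for Section 4

We use three published results. The first two are deterministic algorithms for $n$ processors, and are correct whichever concurrent write succeeds.

1. The prefix sums of $n$ integers of $O(\log n)$ bits can be computed in $O(\log n/\log\log n)$ steps [CV89].
2. Given bits $a_1,\dots,a_n$, numbers $0=b_0,b_1,\dots,b_n$ with $b_i-b_{i-1}\ge a_i$ and $b_n\le2\sum_ia_i$ can be computed in $O(\log\log n)$ steps [GZ95]. Rounding down, we may take them to be integers.
3. For all $n$ and $d\ge3$, some sum of $d$ permutation matrices of order $n$ has norm at most $2\sqrt{d-1}$ on the vectors orthogonal to the all-ones vector [MSS15, Theorem 1.1].

Both procedures split the processors into $n=\lceil P/g\rceil$ groups of size $g\le P$. The last group is completed with dummy processors, which have no nodes, are never hungry, and are simulated by real ones. Thus $ng\le2P$.

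Let $\pi_1,\dots,\pi_d$ be the permutations of item 3. Group $i$ has $d$ *links*, leading to the groups $\pi_1(i),\dots,\pi_d(i)$, which act as its *brokers*. Every broker has $d$ incoming links. For numbers $v_1,\dots,v_n\in[0,V]$ with mean $\mu$, let $\bar v_j$ be their average over the links into $j$. Item 3 gives
$$\sum_j(\bar v_j-\mu)^2\le\frac{4nV^2}d,\qquad\text{and hence}\qquad\sum_j|\bar v_j-\mu|\le\frac{2nV}{\sqrt d}.\tag{B.1}$$

### B.1 Proof of Lemma 4.2

**Claim B.1.** *Suppose $z$ of $N$ items are marked. In $O(\log\log N)$ steps, $N$ processors can:*

*(a) give the marked items distinct positions in $\{1,\dots,2z\}$; and*

*(b) place distinct unmarked items in an array of length $N$ so that positions $1,\dots,N-2z$ are all filled.*

*Proof.* Apply item 2 to the marks. For (a), marked item $i$ takes position $b_i$.

For (b), let $u_i=i-b_i$. This sequence starts at $0$ and ends at $N-2z$ or above. It increases by at most one at a time, and only at unmarked items. Each $i$ with $u_i=u_{i-1}+1\ge1$ writes itself to position $u_i$. ∎

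Let $d=\lceil2^{15}/\varepsilon\rceil$ and $g=16d$. Mark the processors whose deques are empty, including the dummies, and call the others *donors*. The procedure below always pairs hungry processors with distinct donors, and each paired donor gives away its top node. We analyze it when fewer than $P/32$ real processors are marked.

If $P<32g$, apply Claim B.1 to all the real processors, and pair hungry processors with donors in equal positions. Everyone is served. This takes $O(\log\log P)=O(\log\log m)$ steps.

Otherwise, let $z_i$ be the number of marked processors in group $i$. There are fewer than $P/32$ dummies, so the mean of the $z_i$ is at most $g/16$.

Using Claim B.1, group $i$ lists its hungry processors in the first $2z_i$ positions of a *request array* of length $2g$. It also builds a *donor array* of length $g$, whose holes lie in the last $2z_i$ positions. Along its $a$-th link it sends the positions of both arrays that are congruent to $a$ modulo $d$.

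Broker $j$ thus obtains a request array of length $2g$ and a donor array of length $g$. The number of its requests and the number of holes in its donor array are each at most $2\bar z_j+d$. It applies Claim B.1(a) to the requests and Claim B.1(b) to the donor array, with the holes marked, and pairs equal positions.

If $\bar z_j\le3g/32$, both numbers are at most $g/4$. Then the requests lie in the first $g/2$ positions, all of which have donors, so every request is served.

By (B.1), at most $4096n/d$ brokers have $\bar z_j>3g/32$. They hold at most $2g\cdot4096n/d\le2^{14}P/d<\varepsilon P$ requests. The procedure takes $O(\log\log g)=O(\log\log m)$ steps. ∎

### B.2 Proof of Lemma 4.3

We need a parallel form of Willard's search structure [Wil83].

**Claim B.2.** *A sorted list of $N$ integers of $\beta=O(\log N)$ bits can be preprocessed by $N$ processors in $O(1)$ steps, so that any processor can locate a number in it in $O(\log\log N)$ steps.*

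*Proof.* Sample every $\beta$-th entry. For each binary prefix of a sample, record in a directly addressed table the first and last samples with that prefix. This needs one processor per sample and prefix length, which compares the sample with its two neighbours.

Given a number, find its longest recorded prefix by binary search on the length. The number either equals the samples with that prefix, or lies just before or just after all of them, according to its next bit. A binary search among $\beta$ consecutive entries finishes the task. ∎

Let $d=256K^4$ and $g=4Kd=1024K^5$, and first suppose $P\ge g$.

**The procedure.** Each processor *offers* the top $K$ nodes of its deque, or all of them if it has fewer. Let group $i$ have $h_i\le g$ hungry processors and $o_i\le Kg$ offers. By prefix sums, it ranks its hungry processors by number, and its offers by owner and then from top to bottom. Only the first rank of each owner's offers is stored.

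Along each link, the group reports $\lfloor h_i/d\rfloor$ requests and $\lfloor o_i/d\rfloor$ offers. Broker $j$ computes the prefix sums of the reported numbers, with totals $A_j$ and $B_j$, and cuts both sequences at $\min(A_j,B_j)$. This grants each link some of its requests and some of its offers. The broker's granted requests are paired, in order, with its granted offers.

Each group then computes the prefix sums of the numbers granted on its links. It allots its lowest-ranked hungry processors, and its lowest-ranked offers, to the links in consecutive blocks.

A hungry processor finds its node by three searches in lists of prefix sums. They identify its own link, the offering link at the broker, and the owner of the node. It then reads the node from the owner's array. The nodes taken from any deque form a top segment, whose length the owner computes from the prefix sums, and which it removes by moving an index.

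By item 1 and Claim B.2, all this takes $O(\log g/\log\log g)=O(\log m/\log\log m)$ steps.

**The guarantee.** Let $H=\sum_ih_i$ and $Q=\sum_io_i$. We have $A_j\ge\bar h_j-d$ and $B_j\ge\bar o_j-d$. By (B.1), the number of pairs is
$$\sum_j\min(A_j,B_j)\ \ge\ \min(H,Q)-\frac{2(K+1)ng}{\sqrt d}-nd\ \ge\ \min(H,Q)-\frac PK.$$

If $H\le Q$, at most $P/K<\varepsilon P$ processors remain hungry.

Otherwise, at most $P/K$ offers remain untaken. A deque that is still non-empty either holds such an offer or has given away $K$ nodes. At most $P$ nodes were taken, so there are at most $P/K$ deques of the second kind, and at most $2P/K$ in all.

**Few processors.** If $P<g$, use a single group with no brokers, and let each processor offer up to $P$ nodes. Pair hungry processors and offers of equal rank. If a processor remains hungry, there were fewer than $P$ offers and all were taken, so every deque is empty. Since $P=O(m^5)$, this takes $O(\log P/\log\log P)=O(\log m/\log\log m)$ steps. ∎
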